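# Data-Rate Theorems for Extremum Seeking Control Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event triggering was brought into extremum seeking to save bandwidth. This paper determines how much bandwidth is needed. The plant is an unknown smooth static map with a large number $n$ of inputs and Hessian between $I$ and $\kappa I$. Its output is measured continuously and without noise. Any dither is allowed, provided that the input has at most $e^n$ monotone pieces per time constant. For deterministic loops, the least bit rate that gives exponential convergence at rate $\lambda$, uniformly over these maps, is of order $\lambda n\sqrt\kappa$ when $\sqrt\kappa\le n/\ln n$. For every $\kappa$ it is within a factor $\mathcal O(\ln n)$ of $\lambda n\min\{\sqrt\kappa,n\}$. Thus, for large $\kappa$, no triggering rule approaches the classical rate $\lambda n/\ln2$. A random dither with exponentially many probes changes the exponent. For large $\kappa\le n^{1/4}$ and accuracies $e^{-n}\le\varepsilon\le\kappa^{-C}$, the necessary and sufficient number of bits is then $n\kappa^{1/3}\ln(1/\varepsilon)$, up to powers of $\ln\kappa$.

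## 1 Introduction

Extremum seeking control (ESC) drives the input of an unknown map to its optimizer by probing the map with a dither [2]. When sensor and actuator are joined by a network, every correction of the input must be transmitted. Rodrigues, Oliveira, Hsu, Diagne and Krstic [1] therefore combined ESC with event-triggered control [3], in order to retain exponential convergence under limited bandwidth. Hybrid [4], Newton-based [5] and small-gain [6] designs have followed. These works give sufficient conditions for particular schemes. They leave open the question behind all of them: *how little communication can an extremum seeking loop use?*

For known plants, the data-rate theorem answers this question [7–9]. Steering $n$ integrators to a target at exponential rate $\lambda$ takes $\lambda n/\ln2$ bits per second if the sensor sees the target. In ESC the sensor sees the map only where the actuator has been. Messages must therefore direct the exploration as well as report its outcome. On the other hand, a dither is generated at the actuator and explores at no cost in bandwidth. One might hope that a rich dither and a well-designed trigger recover the classical rate.

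We prove that they cannot. For smooth maps with condition number $\kappa$, and inputs with at most $e^n$ monotone pieces per time constant, every deterministic loop pays an extra factor of order at least $\min\{\sqrt\kappa,n/\ln n\}$. A loop with polynomially many probes pays at most order $\min\{\sqrt\kappa,n\ln n\}$ (Theorem 1). In high dimension and over finite horizons, a random dither with exponentially many probes lowers the exponent of $\kappa$ from $1/2$ to exactly $1/3$ (Theorem 2). The constants are not optimized and are very large, so these are statements about growth in $n$ and $\kappa$.

The closest earlier results come from optimization. Tsitsiklis and Luo [10] initiated the study of its communication cost. Lin, Kostina and Hassibi [11] obtained accelerated convergence with quantized gradients. Their encoder evaluates the cost at points unknown to the decoder, which ESC does not permit, and their converse takes the larger of a volume bound and an iteration bound. Here the two costs multiply. Lower bounds with an extra factor of the dimension are known for specific binary oracles [12] and for exact function values [13,14]. Those results charge for each measurement and limit what it reveals. In our setting measurements are free, and the sensor may know all derivatives along the whole input path. Memory–query tradeoffs [15,16] do not apply either, since our sensor has unlimited memory.

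Our lower bounds combine the resisting oracle of Nemirovski and Yudin [17], in smoothed form [18], with an observation of Marsden, Sharan, Sidford and Valiant [15]: independent near-null vectors of a random matrix are expensive to describe. The new step is to bend the map along the path already traced, so that probing makes no progress until it produces such a vector.

Section 2 states the problem and Section 3 prepares the lower bounds. Deterministic and random dithers are treated in Sections 4 and 5. Section 6 gives the consequences for event triggering, Section 7 examines the assumptions, and Section 8 concludes.

*Notation:* $\|\cdot\|$ is the Euclidean or induced norm, and $B(x,r)$ is a closed ball. "Smooth" means $C^\infty$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and the constants in $\mathcal O(\cdot)$ are absolute. Throughout, $n$ exceeds an absolute constant $n_0$.

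## 2 Problem Formulation

We use the architecture of [1],

$$y(t)=Q(\theta(t)),\qquad \theta(t)=\hat\theta(t)+S(t),\qquad \dot{\hat\theta}(t)=u(t),\qquad\theta(0)=0. \tag{1}$$

The sensor observes $y$ exactly and sends messages. The actuator generates the control $u$ and the dither $S$ from its clock and the messages received. Both know $n$, $\kappa\ge1$ and the desired rate $\lambda>0$.

**Assumption 1.** The map belongs to the class $\mathcal Q$ of smooth functions on $\mathbb R^n$ with $I\preceq\nabla^2Q\preceq\kappa I$ and minimizer $\|\theta^*\|\le1$. We write $Q^*=Q(\theta^*)$.

**Definition 1 (Controller).** A *deterministic controller* assigns to each $Q\in\mathcal Q$ a continuous input $\theta_Q$ with $\theta_Q(0)=0$. It is causal: if $Q'\in\mathcal Q$ agrees with $Q$ on a neighborhood of $\theta_Q([0,t])$, then $\theta_{Q'}=\theta_Q$ on $[0,t]$. A *randomized controller* is a deterministic one selected by a random seed, which is known at both ends and independent of $Q$.

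**Definition 2 (Data Rate).** Let $N(T)$ be the number of distinct trajectories $\theta_Q|_{[0,T]}$, $Q\in\mathcal Q$. Put

$$\mathsf B(T)=\log_2N(T),\qquad \mathsf R=\limsup_{T\to\infty}\mathsf B(T)/T.$$

For a randomized controller, $\mathsf B(T)$ is the supremum over seeds.

Distinct trajectories require distinct message histories. Hence, as in [9], $\mathsf B(T)$ bounds from below the bits used by any implementation, including those carried by the timing of events.

**Assumption 2.** For every map and seed, each time interval of length $1/\lambda$ splits into at most $e^n$ pieces on which all components of $\theta_Q$ are monotone.

For a piecewise constant $u$ and the sinusoidal dither of [1], the number of pieces is governed by the number of updates and by the ratios $\omega_i/\lambda$. The dither amplitude is unrestricted.

The control objective is

$$\|\theta_Q(t)-\theta^*\|\le Me^{-\lambda t}\qquad\text{for all }t\ge0,\ Q\in\mathcal Q, \tag{2}$$

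with some finite $M$ independent of $Q$. To cover practical convergence, we also consider

$$\|\theta_Q(T)-\theta^*\|\le\varepsilon. \tag{3}$$

If a deterministic controller achieves (3) for every $Q$, then $N(T)$ balls of radius $\varepsilon$ cover the unit ball. This gives the classical bound

$$\mathsf B(T)\ge n\log_2(1/\varepsilon). \tag{4}$$

## 3 Closed-Loop Trajectories and Test Maps

Fix a deterministic controller satisfying Assumption 2, and $T>0$ with $N(T)<\infty$. We will repeatedly alter the map where the input has not yet been. Choose parameters, with $m$ an integer, such that

$$\Gamma\ge e^{20},\quad 6\Gamma\le D\le n,\quad 400\le k\le n,\quad 1\le m\le n/4,\quad 131Dk\le\sqrt\kappa, \tag{5}$$

and set

$$\Lambda=25D^2,\qquad R=3Dk^2,\qquad \eta=1/(Dk),\qquad \ell=\ln(2250D^3k^3).$$

### 3.1 Inserting a Test Map

Call a smooth function $f$ *admissible* if

$$f(0)=0,\qquad\|\nabla f(0)\|\le D,\qquad k^{-2}I\preceq\nabla^2f\preceq\Lambda I.$$

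**Lemma 1.** *Let $f$ be admissible, with minimum $f^*$ at $x^*$, and let $Z=\{f\le f^*+8\}$. Then $Z$ lies in the interior of $B(0,R)$. There are smooth functions $f^\sharp,f^\flat$, with minimizer $x^*$ and Hessians between $(4k^2)^{-1}I$ and $171\Lambda I$, such that:*

1. *$f^\sharp(x)$ depends only on $x$ and the number $f(x)$, and equals $\Lambda\|x\|^2$ for $\|x\|\ge4R$;*
2. *$f^\flat=f^\sharp$ outside $Z$, and $f^\flat=\mathrm{const}+\Lambda\|x-x^*\|^2$ on $B(x^*,r_0)\subset Z$, where $r_0=1/(6\Lambda k)$.*

*Proof:* Take a smooth convex $\chi$ with $\chi''\le1$ and $\chi(s)=\max\{s,0\}$ for $|s|\ge1$. The function $\mathcal M_\delta(a,b)=a+\delta\chi((b-a)/\delta)$ equals $\max\{a,b\}$ where $|a-b|\ge\delta$. Its Hessian is a convex combination of $\nabla^2a$ and $\nabla^2b$, plus a positive semidefinite matrix of norm at most $\|\nabla a-\nabla b\|^2/\delta$.

Admissibility gives

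$$-D\|x\|+\|x\|^2/(2k^2)\le f(x)\le D\|x\|+\Lambda\|x\|^2/2,$$

which proves the claim about $Z$. Put $\delta=\Lambda R^2$ and $f^\sharp=\mathcal M_\delta(\Lambda\|x\|^2,f+3\delta)$. The same inequalities give $f^\sharp=f+3\delta$ for $\|x\|\le R$, and $f^\sharp=\Lambda\|x\|^2$ for $\|x\|\ge4R$. In between, the two gradients differ by at most $13\Lambda R$. Hence $\nabla^2f^\sharp\preceq171\Lambda I$.

Next let $\sigma(x)=s(\|x-x^*\|)$, where $s(0)=s'(0)=0$. Choose $s''$ smooth and nonincreasing, equal to $2\Lambda$ on $[0,r_0]$ and to $(4k^2)^{-1}$ on $[2r_0,\infty)$. The Hessian of $\sigma$ lies between these two values. With $E=f-f^*$,

$$\sigma\le4\Lambda r_0\|x-x^*\|+\frac{\|x-x^*\|^2}{8k^2}\le1+\frac{\|x-x^*\|^2}{4k^2}\le1+\frac E2 .$$

Define $f^\flat=3\delta+\mathcal M_1(f,f^*+2+\sigma)$ on $B(0,R)$, and $f^\flat=f^\sharp$ elsewhere. This changes nothing where $E\ge8$. On $B(x^*,r_0)$ we have $E\le\sigma\le1$, so $f^\flat=\mathrm{const}+\sigma$ there. On $Z$ we have $\|\nabla f\|^2\le2\Lambda E\le16\Lambda$ and $\|\nabla\sigma\|^2\le4\Lambda\sigma\le20\Lambda$. Thus $\nabla^2f^\flat\preceq74\Lambda I$ on $Z$. $\square$

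**Definition 3 (Free Ball).** A ball $B(\theta_c,r)\subset B(0,1)$ is *free* for $Q$ at time $t$ if it is disjoint from $\theta_Q([0,t])$ and $Q=\mathrm{const}+4k^2\Lambda\|\theta-\theta_c\|^2$ on it.

In a free ball we use the coordinate $x=5R(\theta-\theta_c)/r$, so that

$$Q=\mathrm{const}+4k^2\Big(\frac r{5R}\Big)^2\Lambda\|x\|^2 .$$

To *insert* $f^\sharp$ or $f^\flat$ is to substitute it for $\Lambda\|x\|^2$ in this formula. By Lemma 1 and (5), the resulting map belongs to $\mathcal Q$.

We begin with $Q=4k^2\Lambda\|\theta-\theta_c\|^2$, where $\|\theta_c\|=1/2$. It has a free ball of radius $1/4$ at time zero.

### 3.2 Samples and Witnesses

Suppose a ball is free at time $t_0<T$, and let $\bar t=\min\{T,t_0+e^{n/2}/\lambda\}$. We attach a set of *samples* to each trajectory on $[t_0,\bar t]$. Start with the point $x=0$. Add $x(t)$ whenever $\|x(t)\|\le5R$ and its distance from all earlier samples is at least $\eta$.

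On a monotone piece, $1$-norm distances add along the path. Such a piece therefore contains at most $1+10R\sqrt n/\eta$ samples. By Assumption 2, there are at most $e^{2n}$ samples in total.

Given a matrix $A$, we also record *witnesses*. Let $W$ be the span of those recorded so far, initially $\{0\}$. After each new sample, search the differences $d$ of two samples in a fixed order. Record $d$ if $\|Ad\|<\operatorname{dist}(d,W)$, update $W$, and repeat until no such difference remains. All current samples then satisfy

$$\operatorname{dist}(x-x',W)\le\|A(x-x')\|. \tag{6}$$

The samples and witnesses up to time $t$ depend only on $A$ and the trajectory up to $t$.

**Lemma 2.** *Let $p=\lceil n/2\rceil$. Let $A\in\mathbb R^{p\times n}$ have independent $\mathcal N(0,\Gamma^2/p)$ entries, conditioned on $\|A\|\le5\Gamma$. A fixed trajectory has $m$ or more witnesses with probability at most $\Gamma^{-nm/4}$.*

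*Proof:* First omit the conditioning. Fix differences $d_1,\dots,d_m$, and let $r_i$ be the distance of $d_i$ from the span of its predecessors. Only the case $r_i>0$ matters. Given $Ad_1,\dots,Ad_{i-1}$, the vector $Ad_i$ is Gaussian with covariance $\Gamma^2r_i^2I/p$. A ball of radius $r_i$ in $\mathbb R^p$ has volume at most $(2\pi er_i^2/p)^{p/2}$. Bounding the density by its maximum shows that $\|Ad_i\|<r_i$ has conditional probability at most $(e/\Gamma^2)^{p/2}$.

There are at most $e^{4nm}$ choices of differences, so the total probability is at most $(e^{17}/\Gamma^2)^{nm/4}$. Since $\mathbb E\|A\|\le\Gamma(1+\sqrt{n/p})$ [27], the conditioning at most doubles this bound. Now use $\Gamma\ge e^{20}$. $\square$

### 3.3 Rounds

A *round* starts from a free ball at time $t_0$ and a matrix $A$ with $\|A\|\le5\Gamma$. In stage $j=1,2,\dots$ we choose an admissible $f_j$ and insert $f_j^\sharp$, replacing the previous insertion. The stage lasts until the next time $t_j$ at which a witness is recorded, or until $t_j=\bar t$ if there is none. The round ends when $t_j=\bar t$ or at least $m$ witnesses have been recorded. It has at most $m$ stages.

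Let $X_j$ and $W_j$ be the samples and the witness span at time $t_{j-1}$. By a *visited point* we mean a point of the trajectory with $\|x\|<5R$. Our constructions will have two properties.

- **(H1)** $f_{j+1}=f_j$ near every point visited by time $t_j$.
- **(H2)** After the last stage $j$, some admissible $f$ agrees with $f_j$ near all visited points and exceeds $f^*+8$ at each of them.

By causality and Lemma 1, neither the changes between stages nor a final insertion of $f^\flat$ alters the past trajectory. The round thus produces a free ball at time $t_j$, smaller by the factor $r_0/(5R)=e^{-\ell}$. The next round starts from that ball.

Among the $N(T)$ trajectories, consider those that share the current past on $[0,t_0]$. Call the round *$b$-selective* if at most a fraction $e^{-b}$ of them have $m$ or more witnesses. If such a round ends before $\bar t$, every trajectory sharing the new past has at least $m$ witnesses. The set of trajectories sharing the past then shrinks by a factor of at least $e^b$. This set never grows and is never empty. Consequently, $b$-selective rounds reach time $T$ after

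$$J\le1+\lambda Te^{-n/2}+\frac{\ln N(T)}{b} \tag{7}$$

rounds. At that moment $\theta(T)$ is outside a free ball of radius $e^{-\ell J}/4$, centered at the optimizer.

### 3.4 Nested Maxima

Let $\rho_0(s)=0$ for $s\le-1$, and $\rho_0(s)=s+e^{-s-1}$ otherwise. Let $\rho$ be its convolution with a smooth even probability density supported in $[-1,1]$. Then $\rho=0$ on $(-\infty,-2]$, $\rho'\ge0$, and

$$\max\{s,0\}\le\rho(s)\le s+e^{-s},\qquad0\le\rho''\le1-\rho'.$$

The operation $a\vee_\delta b=a+\delta\rho((b-a)/\delta)$ therefore satisfies

$$a\vee_\delta b=a\quad\text{if }b\le a-2\delta, \tag{8}$$

$$\max\{a,b\}\le a\vee_\delta b\le\min\big\{\max\{a,b\}+\delta,\ b+\delta e^{-(b-a)/\delta}\big\}. \tag{9}$$

For widths $\delta_i>0$, define $[\phi_j]=\phi_j$ and $[\phi_i,\dots,\phi_j]=\phi_i\vee_{\delta_i}[\phi_{i+1},\dots,\phi_j]$.

**Lemma 3.** *If $H_-\preceq\nabla^2\phi_i\preceq H_+$ for all $i$, and $\|\nabla\phi_l-\nabla\phi_i\|^2\le G\delta_i$ for $l>i$, then the Hessian of the nested maximum lies between $H_-$ and $H_++GI$.*

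*Proof:* Let $\Phi=[\phi_{i+1},\dots,\phi_j]$. Its gradient is a convex combination of the gradients of its entries. Hence $w=\nabla\Phi-\nabla\phi_i$ satisfies $\|w\|^2\le G\delta_i$. The Hessian of $\phi_i\vee_{\delta_i}\Phi$ is

$$(1-\rho')\nabla^2\phi_i+\rho'\nabla^2\Phi+\rho''ww^T/\delta_i .$$

Use $\rho''\le1-\rho'$ and backward induction. $\square$

## 4 Deterministic Dither in Extremum Seeking

Put $\nu=\min\{\sqrt\kappa,n/\ln n\}$ if $\kappa<n^3$, and $\nu=n$ otherwise.

**Theorem 1.** *Let $n\ge n_0$ and let Assumption 1 hold.*

*(a) A deterministic controller that satisfies Assumption 2 and achieves (3) for every $Q\in\mathcal Q$ has*

$$\mathsf B(T)\ge c\,n\nu\Big[\ln\frac1\varepsilon-C\big(1+\lambda Te^{-n/2}\big)\ln(2\nu)\Big]. \tag{10}$$

*In particular, under Assumption 2, objective (2) requires $\mathsf R\ge c\lambda n\nu$.*

*(b) There is a deterministic controller of the form (1), with piecewise constant $u$, that achieves (2) with*

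$$\mathsf R\le C\lambda n\min\{\sqrt\kappa,\ n\ln n\}. \tag{11}$$

*It has $\mathcal O(n^2\ln n)$ monotone pieces per time $1/\lambda$, and so satisfies Assumption 2.*

*Proof:* We establish necessity first and sufficiency second.

### A. Necessity

Take $D=6\Gamma$, $k\le n/\ln n$ and $m=\lceil(k\ln k)/40\rceil$. The values of $\Gamma$ and $k$ are fixed in Step 5. Averaging Lemma 2 over the trajectories that share the current past, we can choose $A$ in each round so that the round is $b$-selective, with $b=\frac14nm\ln\Gamma$. It remains to construct the functions $f_j$.

Define $g_j=(1-10/k)^{(j-1)/2}$ and $\Sigma_j=\sum_{i<j}g_i^2$. Then

$$\sum_{l\ge i}g_l\le kg_i/5,\qquad g_j^2\ge e^{-20(m-1)/k}\ge k^{-1/2}\quad(j\le m). \tag{12}$$

**Step 1: Bending the map.** At the start of stage $j$, choose a unit vector $v_j\in\ker A$ orthogonal to $W_j$ and to $v_1,\dots,v_{j-1}$. This is possible because $\dim W_j<m\le n/4$. Define the $1$-Lipschitz function

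$$\psi_j(z)=\min_{x'\in X_j}\{\|z-Ax'\|-v_j^Tx'\}.$$

By (6), any two samples taken before $t_j$ satisfy $|v_j^T(x-x')|\le\|A(x-x')\|$. Therefore

$$v_j^Tx+\psi_j(Ax)\ge0\quad\text{at these samples, with equality on }X_j. \tag{13}$$

In particular, $\psi_j(0)=0$. Using the smoothing $\psi^{[\delta]}$ from Lemma 4 in the Appendix, set

$$\xi_j(x)=v_j^Tx+\psi_j^{[g_j]}(Ax),\qquad\zeta_j(x)=v_j^Tx+\psi_j^{[1]}(Ax).$$

Both functions are $D$-Lipschitz, and $|\zeta_j-\xi_j|\le2$. Every visited point is within $\eta$ of a sample already taken, and $D\eta\le g_j$. Hence (13) gives

$$\begin{aligned}\xi_j&\le2g_j&&\text{at points visited by time }t_{j-1},\\ \xi_j&\ge-2g_j&&\text{at points visited by time }t_j.\end{aligned} \tag{14}$$

The endpoint $t_j$ is included by continuity. With widths $\delta_i=g_i^2$, define

$$\phi_j=g_j\xi_j+\frac1k\sum_{i<j}g_i\zeta_i-8\Sigma_j,\qquad f_j=[\phi_1,\dots,\phi_j]+4\|Ax\|^2+\frac{\|x\|^2}{2k^2}.$$

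**Step 2: Admissibility.** Lemma 4 and (12) give

$$-8A^TA\preceq\nabla^2\phi_i\preceq8A^TA,\qquad\|\nabla\phi_l-\nabla\phi_i\|\le3Dg_i\quad(l>i).$$

By Lemma 3,

$$k^{-2}I\preceq\nabla^2f_j\preceq(16\|A\|^2+9D^2+1)I\preceq\Lambda I.$$

At the origin, $\phi_{i+1}-\phi_i=-8g_i^2$. By (8), the nested maximum equals $\xi_1$ near the origin. Thus $f_j(0)=0$ and $\|\nabla f_j(0)\|\le D$.

**Step 3: Property (H1).** At a point visited by time $t_j$, (12) and (14) give

$$\begin{aligned}\phi_{j+1}-\phi_j&=g_{j+1}\xi_{j+1}-\Big(1-\frac1k\Big)g_j\xi_j+\frac{g_j}k(\zeta_j-\xi_j)-8g_j^2\\&\le2g_j^2+2g_j^2+g_j^2-8g_j^2<-2g_j^2 .\end{aligned}$$

By (8), $f_{j+1}=f_j$ near that point.

**Step 4: Property (H2).** We take $f=f_j$. Note that $\zeta_i(x)\ge v_i^Tx-\|Ax\|$ everywhere. At a visited point, (9), (14) and the orthonormality of the $v_i$ give

$$\begin{aligned}f_j(x)&\ge-2-8\Sigma_j+\Big(\frac1k\sum_{i<j}g_iv_i^Tx+\frac{\|x\|^2}{2k^2}\Big)+\big(4\|Ax\|^2-\|Ax\|\big)\\&\ge-\tfrac{17}2\Sigma_j-3 .\end{aligned} \tag{15}$$

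Compare this with the point $\bar x=-k\sum_{i\le j}g_iv_i\in\ker A$. There $\xi_i=\zeta_i=-kg_i$, so

$$\phi_i(\bar x)=-kg_i^2-9\Sigma_i,\qquad\phi_{i+1}(\bar x)-\phi_i(\bar x)=g_i^2 .$$

For $i<j$ it follows that

$$\frac{\phi_j(\bar x)-\phi_i(\bar x)}{g_i^2}=\sum_{l=0}^{j-i-1}(1-10/k)^l\ge\frac12\min\Big\{j-i,\frac k{20}\Big\}.$$

Apply (9) at each level. The nested maximum at $\bar x$ exceeds $\phi_j(\bar x)$ by at most

$$\sum_{i<j}g_i^2\big(e^{-(j-i)/2}+e^{-k/40}\big)\le\frac1{e^{1/2}-1}+\frac k{10}e^{-k/40}<2 .$$

Hence $f_j(\bar x)\le-\frac{17}2\Sigma_j-kg_j^2+3$. Since $kg_j^2\ge\sqrt k\ge20$, comparison with (15) shows that $f_j\ge f_j^*+14$ at every visited point.

**Step 5: Counting.** The final map belongs to $\mathcal Q$, so (3) implies $\varepsilon\ge e^{-\ell J}/4$. By (7),

$$\ln N(T)\ge\frac b\ell\Big[\ln\frac1{4\varepsilon}-\ell\big(1+\lambda Te^{-n/2}\big)\Big],\qquad\frac b\ell\ge c\,nk\,\frac{\ln k\,\ln\Gamma}{\ln(\Gamma k)} .$$

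If $\kappa<n^3$, choose $\Gamma=e^{20}$ and $k=\min\{\sqrt\kappa/(800\Gamma),n/\ln n\}$. Should this $k$ be less than $400$, then $\nu$ is bounded by an absolute constant and (10) follows from (4). If $\kappa\ge n^3$, choose $\Gamma=n^{1/4}$ and $k=n/\ln n$. In both remaining cases (5) holds, $b/\ell\ge cn\nu$ and $\ell\le C\ln(2\nu)$. This proves (10).

The bound on $\mathsf R$ follows by taking $\varepsilon=Me^{-\lambda T}$ and letting $T\to\infty$.

### B. Sufficiency

The actuator moves $\hat\theta$ at constant velocity to a point $p$ determined by the messages. It then rests while $S$ runs through half a sine wave in each channel in turn. The right derivatives of $y$ at the starts of these half-waves give the sensor $\nabla Q(p)$.

We work in epochs, each starting from a ball known at both ends to contain $\theta^*$. Translating and rescaling the input and the cost, we take this ball to be $B(0,1)$ without changing the Hessian bounds. The dither amplitude is at most one in these units, and the steps of an epoch have equal duration.

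**The case $\sqrt\kappa\le n\ln n$.** We use Nesterov's method with inexact evaluation points, analyzed as in [20], and encode those points predictively. Let $J=\lceil24\sqrt\kappa\rceil$, $s=2J^{-3/2}$ and $x_0=z_0=0$. The sensor computes

$$q_j=\tfrac{j-1}{j+1}x_{j-1}+\tfrac2{j+1}z_{j-1},\qquad z_j=z_{j-1}-\tfrac j{8\kappa}\nabla Q(p_j),\qquad x_j=q_j+\tfrac2{j+1}d_j .$$

Here $d_j=z_j-z_{j-1}$, and $p_j$ is a point of $(2s/\sqrt n)\mathbb Z^n$ nearest to $q_j$. Thus $\|p_j-q_j\|\le s$.

Let $L_j\le Q$ be the affine function tangent to $Q$ at $p_j$, and put $w_j=j(j+1)/(16\kappa)$. The upper Hessian bound gives

$$w_jQ(x_j)\le w_{j-1}L_j(x_{j-1})+\tfrac j{8\kappa}L_j(z_j)+\tfrac14\|d_j\|^2+\kappa w_js^2 .$$

Also,

$$\tfrac j{8\kappa}\big(L_j(z_j)-L_j(\theta^*)\big)=\tfrac12\|z_{j-1}-\theta^*\|^2-\tfrac12\|z_j-\theta^*\|^2-\tfrac12\|d_j\|^2 .$$

Summing, and using $\sum_{j\le J}\kappa w_j\le J^3/8$, we obtain

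$$w_j\big(Q(x_j)-Q^*\big)+\tfrac12\|z_j-\theta^*\|^2+\tfrac14\sum_{i\le j}\|d_i\|^2\le1\qquad(j\le J). \tag{16}$$

The points $x_j,q_j$ are convex combinations of the $z_i$, so the input stays within $\mathcal O(1)$ of $\theta^*$. Moreover, $\|x_J-\theta^*\|^2\le2/w_J<1/16$. Sending $x_J$ to accuracy $1/4$ takes $\mathcal O(n)$ bits and halves the radius of the known ball.

It remains to send the $p_j$. Put $p_0=d_0=0$, and note that $p_1=0$. The iteration satisfies $q_{j+1}=x_j+\frac{j-1}{j+2}(x_j-x_{j-1})$. Both ends can form the prediction $\hat p_{j+1}=p_j+\frac{j-1}{j+2}(p_j-p_{j-1})$, and

$$\|p_{j+1}-\hat p_{j+1}\|\le4s+\tfrac4j\big(\|d_j\|+\|d_{j-1}\|\big).$$

Encode the lattice offset from the rounded prediction coordinatewise, using a prefix code of length $\mathcal O(\ln(2+|i|))$ for the integer $i$. By concavity, step $j$ costs at most

$$Cn\ln\Big(2+\frac{\|p_{j+1}-\hat p_{j+1}\|}s\Big)\le Cn\Big[1+\ln\frac Jj+\sqrt J\big(\|d_j\|+\|d_{j-1}\|\big)\Big]$$

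bits. By (16) and the Cauchy–Schwarz inequality, the sum over an epoch is $\mathcal O(nJ)$. Epochs of duration $(\ln2)/\lambda$ give (2) with $\mathsf R=\mathcal O(\lambda n\sqrt\kappa)$.

**The case $\sqrt\kappa>n\ln n$.** We quantize the classical center-of-gravity method. Both ends hold a convex body, initially $B(0,1)$, and $p_j$ is its centroid. Use affine coordinates $z$ in which the body has centroid zero and identity covariance. The sensor sends a unit vector $\hat v$ within $1/(10(n+1))$ of the gradient direction in these coordinates. Any direction may be used if the gradient vanishes. This takes $\mathcal O(n\ln n)$ bits.

Both ends discard the points with $\hat v^Tz>1/10$. By Lemma 5, every discarded point has cost at least $Q(p_j)$, and the fraction of volume retained is at most $1-1/e+1/10<3/4$.

After $\lceil4n\ln(4\kappa)\rceil$ steps, some point of $\theta^*+(4\kappa)^{-1}(B(0,1)-\theta^*)$ must have been discarded. The best $p_j$ therefore has cost at most $Q^*+1/(8\kappa)$ and lies within $1/(2\sqrt\kappa)$ of $\theta^*$. The sensor sends its index. Epochs of duration $\ln(2\sqrt\kappa)/\lambda$ give (2) with $\mathsf R=\mathcal O(\lambda n^2\ln n)$.

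In both cases there are $\mathcal O(n\ln n)$ steps per time $1/\lambda$, each with $\mathcal O(n)$ monotone pieces. $\square$

## 5 Random Dither in Extremum Seeking

The map in Section 4 is bent along the path of the dither. This cannot be done when the dither is random and independent of the map, and the answer changes.

**Theorem 2.** *Let $n\ge n_0$ and let Assumption 1 hold.*

*(a) Suppose $C\le\kappa\le n^{1/4}$, $e^{-n}\le\varepsilon\le\kappa^{-C}$ and $\lambda T\le e^{n/2}$. A randomized controller that satisfies Assumption 2, and achieves (3) with probability at least $1/2$ for each $Q\in\mathcal Q$, has*

$$\mathsf B(T)\ge c\,\frac{n\kappa^{1/3}}{\ln\kappa}\,\ln\frac1\varepsilon .$$

*(b) If $\kappa\le n^2$, there is a randomized controller of the form (1) that satisfies Assumption 2 and has*

$$\mathsf B(T)\le Cn\kappa^{1/3}\ln^2(2\kappa)\,(1+\lambda T).$$

*For each $Q\in\mathcal Q$, with probability at least $1-e^{-n}$, it achieves $\|\theta(t)-\theta^*\|\le Ce^{-\lambda t}$ for all $t\le e^n/\lambda$.*

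*Proof:* The two directions are again treated separately.

### A. Necessity

Take $\Gamma=e^{20}$, $m=\lfloor c_1\kappa^{1/3}\rfloor$, $k=20m$ and $D=C_1\sqrt m$. We fix the absolute constant $C_1$ large, and then $c_1$ small enough for (5). In each round, draw $A$ as in Lemma 2 and a uniformly random orthonormal system $v_1,\dots,v_m$ in $\ker A$. Define

$$\phi_0=200m\big(\sqrt{1+\|Ax\|^2}-1\big)-20m,\qquad\phi_i=v_i^Tx-8(i-1),$$

with widths $\delta_0=m$ and $\delta_i=1$ for $i\ge1$. Put

$$\Phi_j=[\phi_0,\dots,\phi_j],\qquad f_j=\Phi_j-\Phi_j(0)+\|x\|^2/(2k^2).$$

Near the origin, $\Phi_j=[\phi_0,\phi_1]$. Hence $\Phi_j(0)$ is independent of $j$, and $\|\nabla f_j(0)\|\le1$. Lemma 3 gives $k^{-2}I\preceq\nabla^2f_j\preceq CmI$. Thus $f_j$ is admissible when $C_1$ is large.

Fix the seed and condition on the earlier rounds. By Lemma 2 and Markov's inequality, the round is $nm$-selective except with probability $e^{-4nm}$.

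The space $W_j$ is determined by $A,v_1,\dots,v_{j-1}$. Given these, each $v_l$ with $l\ge j$ is uniform on the unit sphere of a subspace of dimension at least $n/4$. Its projection onto $W_j$ has mean square at most $4m/n$. Since $R^2=\mathcal O(\kappa^{5/3})$ and $n\ge\kappa^4$, concentration on the sphere [27] bounds this projection by $1/(10R)$, except with probability $e^{-\sqrt n}$.

Exclude these events. Then (6), with $x'=0$, shows that every point visited by time $t_j$ satisfies

$$|v_l^Tx|\le\|Ax\|+1\qquad(l\ge j).$$

We claim that $\Phi_l=\Phi_j$ near such a point for all $l\ge j$, and that $\Phi_j\ge-8m$ at the point.

If $\|Ax\|\le1$, then $\phi_{l+1}-\phi_l\le-4$ for $l\ge j$, and $\phi_j\ge-8m$. The claim follows from (8) and (9).

If $\|Ax\|>1$, then $\Phi_j\ge\phi_0\ge60m\|Ax\|$, whereas $[\phi_j,\dots,\phi_l]\le2\|Ax\|+m$. Regard $[\phi_0,\dots,\phi_{j-1},a]$ as a function of the number $a$. If its derivative is nonzero, every argument of $\rho$ exceeds $-2$. By (9), level $i$ then adds at most $3\delta_i$, which forces $\phi_0\le a+6m$. The function is therefore constant for $a<\phi_0-6m$, and the claim follows.

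This proves (H1). At $\bar x=-20m\sum_iv_i$ we have $\Phi_m(\bar x)\le-19m$ and $\|\bar x\|^2/(2k^2)=m/2$. Hence (H2) holds with $f=f_m$, which does not depend on the controller.

Form a random map by inserting

$$J_0=\big\lfloor\ell^{-1}\ln(1/(5\varepsilon))\big\rfloor\le n$$

independent copies of $f_m^\flat$, each in the ball left by its predecessor. With probability at least $3/4$, none of the excluded events occurs.

Suppose $\ln N(T)\le nm(J_0-2)$ for every seed. By (7), time $T$ is then reached within $J_0$ rounds, with a free ball of radius at least $5\varepsilon/4$. The remaining insertions lie inside that ball and move the optimizer by at most one fifth of its radius. Thus (3) fails with probability at least $3/4$ for every seed. Averaging over seeds contradicts the hypothesis. Since $\ell=\mathcal O(\ln\kappa)$ and $\varepsilon\le\kappa^{-C}$, part (a) follows.

### B. Sufficiency

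We use randomized smoothing [21]. The reuse of random probes and the exponent $1/3$ are inspired by parallel and ball-oracle methods [22,23]. Here the probes fill a tube around a segment.

Normalize an epoch as in Section 4. Let $s=1/(10\sqrt\kappa)$, and let $F(x)$ be the mean of $Q$ over $B(x,s)$. Then $F$ is convex, $\nabla F$ is $\kappa$-Lipschitz, and $Q\le F\le Q+1/200$. Put $J=\lceil C\kappa^{1/3}\ln(2\kappa)\rceil$, $\delta=1/(100J)$ and $x_0=z_0=0$.

At step $j$, let $U_j$ be the set of points within $s$ of the segment joining $x_{j-1}$ and $z_{j-1}$. We will have $x_j\in U_j$ and $\|z_j\|\le1$. Since $Js=\mathcal O(1)$, all points stay in a ball of absolute radius.

**Probing.** The sensor sends the endpoints to accuracy $s/10$, using $\mathcal O(n\ln(2\kappa))$ bits. The actuator places $\mathcal O(\sqrt\kappa)$ centers along the received segment, at spacing at most $s/10$. Around each center, its dither visits $\lceil2.5^n\rceil$ independent uniform points of the ball of radius $2.2s$. The gradient at each point is measured as before.

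For every $x\in U_j$, one of these balls contains $B(x,s)$. On average, at least $(25/22)^n$ of its probes fall in $B(x,s)$, and they are uniform there. Their mean gradient estimates $\nabla F(x)$. By the Chernoff and Hoeffding inequalities, an error above $c\delta$ has probability at most $\exp(-(25/22)^n/n^C)$.

Take a union bound over a net of $U_j$ with mesh $c\delta/\kappa$, which has $e^{\mathcal O(n\ln n)}$ points. Except with probability $e^{-3n}$, the sensor obtains an estimate $\hat G$ with $\|\hat G-\nabla F\|\le2c\delta$ throughout $U_j$. Here $c$ can be any small absolute constant.

**Updating.** The sensor selects $x_j\in U_j$ and a vector $G_j$ such that

$$\|G_j-\hat G(x_j)\|\le2c\delta,\qquad G_j^T(w-x_j)\ge0\quad\text{for all }w\in U_j .$$

When the estimate is accurate, the minimizer of $F$ on $U_j$ and its gradient form such a pair. If no pair exists, take $x_j=x_{j-1}$ and $G_j=0$. Let $z_j$ be the projection of $z_{j-1}-G_j/(\sqrt J\|G_j\|)$ onto $B(0,1)$, with $z_j=z_{j-1}$ if $G_j=0$.

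The shape of $U_j$ gives $G_j^T(w-x_j)\ge s\|G_j\|$ for $w=x_{j-1}$ and $w=z_{j-1}$. Put $E_j=F(x_j)-F(\theta^*)-j\delta$. When the estimates are accurate, convexity yields

$$E_{j-1}\ge E_j+s\|G_j\|,\qquad G_j^T(z_{j-1}-\theta^*)\ge E_j .$$

Suppose $E_J>1/100$. Then all $E_j$ are positive and all $G_j$ are nonzero. Telescoping $\|z_j-\theta^*\|^2$ gives $\sum_jE_j/\|G_j\|\le\sqrt J$. At least half of the indices therefore satisfy $\|G_j\|\ge E_j\sqrt J/2$, so

$$\kappa\ge E_0\ge\tfrac1{100}\big(1+s\sqrt J/2\big)^{J/2}.$$

This is false when the constant in $J$ is large. Hence $Q(x_J)-Q^*\le1/40$ and $\|x_J-\theta^*\|<1/4$. Sending $x_J$ to accuracy $1/4$ halves the radius.

An epoch lasts $(\ln2)/\lambda$ and uses $\mathcal O(nJ\ln(2\kappa))$ bits. There are $\mathcal O(nJ\sqrt\kappa\,2.5^n)\le e^n$ monotone pieces per time $1/\lambda$. A union bound over the $\mathcal O(Je^n)$ steps up to time $e^n/\lambda$ completes the proof. $\square$

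## 6 Periodic Event-Triggered Extremum Seeking

Exact real packets and exact real event times can carry unlimited information. A bandwidth bound therefore concerns digital implementations, such as the periodic event-triggered architecture of [1, Section 6] with finite packets.

Suppose a deterministic trigger is tested every $h$ seconds and each packet has $w$ bits. Suppose also that, uniformly over $\mathcal Q$, at most $\beta T+o(T)$ events occur by time $T$, where $0<\beta h\le1$. Then

$$N(T)\le\sum_{j\le\beta T+o(T)}\binom{\lfloor T/h\rfloor+1}{j}2^{wj}.$$

Under Assumptions 1 and 2, Theorem 1 shows that objective (2) requires

$$\beta\Big(w+\log_2\frac e{\beta h}\Big)\ge c\lambda n\nu .$$

This holds for static and dynamic triggers, with any filters or Hessian estimators at the sensor. The controller of Theorem 1(b) transmits on a fixed schedule. For $\sqrt\kappa\le n/\ln n$, deterministic event triggering can thus improve on its worst-case data rate by at most an absolute factor.

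## 7 Limiting Cases

**Quadratic maps.** If $Q$ is known to be globally quadratic, its gradients at $n+1$ affinely independent points determine $\theta^*$. The sensor can then send one binary digit of each coordinate every $(\ln2)/\lambda$ seconds. This attains the classical rate $\lambda n/\ln2$.

The final maps in our lower bounds are smooth and exactly quadratic near their optimizers. A locally quadratic model therefore does not predict the bandwidth needed for a uniform guarantee. These maps have no common bound on their third derivatives, and we make no claim for classes that impose one.

**Exhaustive dither.** Some restriction like Assumption 2 is necessary. In each epoch, a dither could visit a $1/(4\sqrt\kappa)$-net of the known ball, which needs at most $(9\sqrt\kappa)^n$ points. The best of these points lies within $1/4$ of $\theta^*$, so $\mathcal O(n)$ bits halve the radius. The rate then drops to $\mathcal O(\lambda n)$.

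## 8 Conclusion

Not knowing the map has a price in bandwidth that event triggering cannot remove. Under Assumptions 1 and 2, deterministic extremum seeking needs $\min\{\sqrt\kappa,n\}$ times the classical data rate. This is exact up to constants for $\sqrt\kappa\le n/\ln n$, and up to a factor $\mathcal O(\ln n)$ otherwise. In the range of Theorem 2, random probing lowers the factor to $\kappa^{1/3}$, up to logarithms.

Three questions remain open: the logarithmic gap for very large $\kappa$, the best rate for random dithers with only polynomially many probes, and the effect of measurement noise.

## Appendix: Smoothing and Convex Bodies

The first lemma is the regularization of Lasry and Lions [19], with the constants used above.

**Lemma 4.** *Let $\psi$ be $1$-Lipschitz with $\psi(0)=0$, and let $\delta>0$. There is a smooth $1$-Lipschitz function $\psi^{[\delta]}$ with $\psi^{[\delta]}(0)=0$, $|\psi^{[\delta]}-\psi|\le\delta$ and $\|\nabla^2\psi^{[\delta]}\|\le4/\delta$.*

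*Proof:* Define

$$\psi_1(z)=\inf_w\{\psi(w)+\|z-w\|^2/\delta\},\qquad\psi_2(x)=\sup_z\{\psi_1(z)-2\|z-x\|^2/\delta\}.$$

Both are $1$-Lipschitz, and $|\psi_2-\psi|\le\delta/4$. The function $\psi_2+2\|x\|^2/\delta$ is convex, and $\psi_1-\|z\|^2/\delta$ is concave. Moreover,

$$\psi_2(x)-2\|x\|^2/\delta=\sup_z\big\{\psi_1(z)-\|z\|^2/\delta-\|z-2x\|^2/\delta\big\}$$

is concave, because the expression in braces is jointly concave. Mollify $\psi_2$ with radius $\delta/4$ and subtract the resulting value at zero. $\square$

The second lemma collects three published facts.

**Lemma 5.** *Let $z$ be uniform on a convex body in $\mathbb R^n$, with mean zero and identity covariance. The body lies in $B(0,n+1)$ [24]. For each unit vector $v$, $\Pr(v^Tz\ge0)\ge1/e$ [25], and the density of $v^Tz$ is at most one [26].*
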